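\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Hnull}{\mathcal H_0}
\newcommand{\Inf}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\Yb}{\overline Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}

\title{What arbitrary Gaussian correlation costs the Benjamini--Hochberg procedure,\\ for random effects and typical levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

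\begin{document}
\maketitle

\begin{abstract}
For two-sided Gaussian tests, correlation can inflate the false discovery rate (FDR) of the
Benjamini--Hochberg (BH) procedure at level $\alpha$ by a factor of order $\sqrt{\log(1/\alpha)}$, and
the best general upper bound on the factor is of order $\log(1/\alpha)$. We find the order of the
worst-case inflation when the effects are random and independent of the noise, and the ratio of FDR
to level is averaged over the levels in $[\alpha/e,\alpha]$. The worst case is taken over every number
of tests, every correlation matrix, singular or not, and all effect sizes. If the signs of the effects
are independent, and each takes either value with probability at least a fixed $\delta>0$, the order
is exactly $\log\log(1/\alpha)$. If in addition the effect sizes are assigned to the tests at random,
the inflation is at most $C\log(1/\delta)$ for an absolute constant $C$. This bound cannot be replaced
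by one, even for symmetric effects. So the exact control in exchangeable designs that \citet{sun2026}
asked about fails, but it holds up to a constant at typical levels, however strong the correlation.
The proofs rest on an approximate convexity of the BH threshold and on a dimension-free upcrossing
inequality for the realized null tail. We do not prove the upper bounds at each fixed level.
\end{abstract}

\section{Introduction}

We observe $z=\theta+\eps\in\mathbb R^p$, where $\eps\sim N_p(0,\Sigma)$ and $\Sigma$ is any correlation
matrix, and we apply the BH procedure \citep{bh1995} to the $p$-values $2\Phib(|z_j|)$. The nulls are
$\Hnull=\{j:\theta_j=0\}$. Write $\FDR(a)$ for the expected false discovery proportion (FDP) at level
$a$. Two-sided Gaussian $p$-values need not satisfy the positive dependence condition of \citet{by2001},
and \citet{dobriban2026} showed that $\FDR(\alpha)>\alpha$ is possible. \citet{lei2026} constructed
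designs in which $\FDR(\alpha)/\alpha$ has order $\sqrt{\log(1/\alpha)}$. \citet{wei2026} proved that this
ratio is always $O(\log(1/\alpha))$, by combining a new maximal inequality with the linking theorem of
\citet{su2018}. Wei obtains smaller bounds when the number of factors is fixed, and when $\Sigma$ has
eigenvalues bounded below and the number of signals is limited.

These rates do not say why BH behaves well on strongly correlated data. \citet{sun2026} proposed a
reason: a serious failure needs the signs of the effects to line up with the correlation structure.
Sun supported this by an expansion that applies to weak correlation, finitely many factors and a
positive fraction of rejections, and asked whether $\FDR\le\alpha$ at every strength of correlation
when the effects are assigned to the tests at random.

We examine this explanation with no condition on $\Sigma$, on $p$, or on the number and size of the
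effects. The vector $\theta$ is random and independent of $\eps$, and the FDR is an expectation over
both. Our upper bounds concern the \emph{level-averaged inflation}
\begin{equation}\label{eq:I}
\Inf(\alpha)=\int_0^1\frac{\FDR(\alpha e^{-v})}{\alpha e^{-v}}\,dv ,
\end{equation}
which is at most one for independent tests. We prove the following.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item If the signs of the effects are independent given their sizes, and each sign has probability at
least $\delta$, then $\Inf(\alpha)\le C\{\log\log(1/\alpha)+\log(1/\delta)\}$
(Theorem~\ref{thm:signs}). An adversary may choose $\Sigma$ and all the effects, provided that each
sign is then flipped independently with probability $\delta$.
\item The iterated logarithm is needed: with fair signs there are designs with
$\FDR(a)\ge c_0\,a\log\log(1/\alpha)$ at every level $a\in[\alpha/e,\alpha]$ (Theorem~\ref{thm:lower}).
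\item If the signs are as in item 1 and the sizes are exchangeable, then
$\Inf(\alpha)\le C\log(1/\delta)$ (Theorem~\ref{thm:exch}). This covers independent draws from any
symmetric distribution. The bound cannot be replaced by one, and it must grow as $\delta\to0$
(Proposition~\ref{prop:equi}).
\item Under any Gaussian correlation, the realized inflation of the null tail satisfies an upcrossing
inequality that is free of $p$ (Proposition~\ref{prop:up}).
\end{enumerate}

The bound closest to items 1 and 3 is Wei's $O(\log(1/\alpha))$, which holds at every fixed level and
for all signs. We use Wei's convex surrogate for the null counts and its maximal inequality, and the
identity of \citet{sun2026} for the FDP. The telescoping over thresholds goes back to \citet{by2001},
and the nulls in our main lower bound are those of \citet{lei2026}. The upcrossing argument adapts an
idea from the theory of demimartingales \citep{newman1982}. Perturbing a worst-case input at random is
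the viewpoint of smoothed analysis \citep{spielman2004}.

Throughout, $C$ and $c_0$ are positive absolute constants whose values may change.

\section{The FDR averaged over the level}\label{sec:setup}

Put $\lambda=1/\alpha$, $\Lambda=\log\lambda$ and $\clip(x)=\min\{1,x_+\}$. We measure evidence by
$u(x)=-\log\{2\Phib(|x|)\}$. This function is even and convex, and $u(\eps_j)$ is standard exponential.
For $x>0$ we have $x\le u'(x)\le x+1$ and $u''(x)\ge\frac12$ \citep{sampford1953}. Let $c(s)\ge0$ solve
$u(c(s))=s_+$; it is concave on $[0,\infty)$. For $s\in\mathbb R$ define
\[
N(s;z)=\frac1p\#\{j:u(z_j)\ge s\},\quad Y(s;z)=\sup_{r\le s}e^rN(r;z),\quad
L(s)=\frac{e^s}{p}\#\{j\in\Hnull:u(\eps_j)\ge s\}.
\]
BH at level $e^{-\ell}$ rejects the hypotheses with $u(z_j)\ge S_\ell$, where
$S_\ell=\min\{s:Y(s;z)\ge e^\ell\}$. Its FDP is $e^{-\ell}L(S_\ell)$, with $L(\infty)=0$
\citep[Lemma~1]{sun2026}. Hence
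\begin{equation}\label{eq:identity}
\Inf(\alpha)=\E\int_\Lambda^{\Lambda+1}L(S_\ell)\,d\ell .
\end{equation}

We study \eqref{eq:identity} by moving one coordinate of the noise. Fix $i$ and let
$\eps^x=\eps+(x-\eps_i)\Sigma_{\cdot i}$. This vector is affine in $x$, it has the law of $\eps$ given
$\eps_i=x$, and $\eps^{-x}$ has the law of $-\eps^x$. For $r\ge0$ and bounded $f$,
\begin{equation}\label{eq:bias}
\E\big[e^r(u(\eps_i)-r)_+\,f(\eps)\big]=\frac12\sum_\pm\int_0^\infty\E f\big(\pm\eps^{c(r+o)}\big)\,oe^{-o}\,do .
\end{equation}
We use two facts of Gaussian geometry.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item If $\mu$ is a Gaussian measure and the Borel sets $E,E_0,E_1$ satisfy $(1-t)E_0+tE_1\subset E$, then
$\mu(E)\ge\mu(E_0)^{1-t}\mu(E_1)^t$ \citep{prekopa1973}.
\item If $E$ is closed, convex and symmetric, then $q(x)=\P(\eps^x\in E)$ is even and log-concave by (G1),
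hence nonincreasing in $|x|$. Moreover $\Phi^{-1}(q(x))$ is concave \citep{ehrhard1983}.
\end{enumerate}

\section{The realized null tail rarely oscillates}\label{sec:null}

The first lemma is Theorem~3.1 of \citet{wei2026}, with weights and separate thresholds added.

\begin{lemma}\label{lem:max}
Let $w_j\ge0$, and let $r_j(n)\ge0$ be nondecreasing in $n=0,1,\dots$. Then for $y>0$,
\[
\P\Big(\sup_n\sum_jw_je^{r_j(n)}\big(u(\eps_j)-r_j(n)\big)_+>y\Big)\le\frac1y\sum_jw_j .
\]
The same bound holds with $\eps^0$ in place of $\eps$, for every $i$.
\end{lemma}

For a fixed set $\Hnull$ let
\[
M_n=\frac{e^n}{p}\sum_{j\in\Hnull}(u(\eps_j)-n)_+,\qquad M_n^*=\max_{0\le k\le n}M_k,\qquad M^*=\sup_{n\ge0}M_n .
\]
These are even convex functions of $\eps$, and $L(s)\le e^2M_{n-2}$ for $s\in(n-1,n]$, $n\ge2$.
Lemma~\ref{lem:max} limits the height of this curve. We also need to limit how often it rises.

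\begin{proposition}[Upcrossing inequality]\label{prop:up}
There are random variables $A_n$, $n\ge0$, with
\[
M_n\le A_n\le e\Big(1+\sum_{k=0}^ne^{-k}M_{n-k}\Big),
\]
such that, with $A_{-1}=1$ and for every $\Lambda\ge2$,
\[
\E\Big[\one\{M^*\le e^\Lambda\}\sum_{n\ge0}(A_n-A_{n-1})_+\Big]\le C\Lambda^2 .
\]
\end{proposition}

For independent tests $L$ is a martingale, and bounds of this kind follow from Doob's inequality.
Proposition~\ref{prop:up} holds for every $\Sigma$. We use it to show that a relative change of
$\Lambda^{-2}$ in $Y$ costs only a constant in our bound for \eqref{eq:identity}, however large $p$ is.

\section{The threshold is nearly convex in the noise}\label{sec:convex}

We may therefore smooth the counts. Put $\eta=\Lambda^{-2}$, $\psi(v)=\clip(1+v/\eta)$ and
\[
\Yt(s;z)=\sup_{r\le s}\frac{e^r}{p}\sum_j\psi\big(u(z_j)-r\big),\qquad\text{so that}\quad Y\le\Yt\le e^\eta Y .
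\]
For fixed $\theta$ and $i$ let
\[
P_n(x,\ell)=\P\big(\Yt(n;\theta+\eps^x)\le e^\ell\big),\qquad H_n(x)=\int_\Lambda^{\Lambda+1}P_n(x,\ell)\,d\ell .
\]
Thus $H_n(x)$ is the probability, averaged over the level, that the smoothed procedure has not stopped
by $n$ when $\eps_i=x$. Positive dependence would make it nonincreasing in $|x|$. The next lemma bounds
how much it can increase.

\begin{lemma}[Approximate convexity]\label{lem:convex}
Let $0\le t\le\frac12$, $n\le m$, $b\ge\eta$ and $y>0$, and put
\[
\gamma=4tb+y\big(2te^{-b}/\eta+e^{n-m}\big).
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\ell\ge\Lambda$, $\Yt(n;z^+)\le e^\ell$ and $Y(m;z')\le y\lambda$, then
$\Yt(n;(1-t)z^++tz')\le e^{\ell+\gamma}$.
\item Let $x=(1-t)x^++tx'$. If $\gamma\le1$ and $\P(Y(m;\theta+\eps^{x'})\le y\lambda)\ge q'>0$, then for
every $q\ge q'$,
\[
H_n(x^+)-H_n(x)\le\gamma P_n(x,\Lambda+2)+tq\log(q/q')+\big(P_n(x^+,\Lambda+1)-q\big)_+ .
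\]
\end{enumerate}
\end{lemma}

To apply (b) we need a distant point $x'$ at which the counts are not too large. The cost is only
logarithmic in $y$, because $b$ can be taken to be $\log(y/\eta)$. Random signs supply such a point,
namely the mirror image of a point at which BH has not yet stopped.

\section{Random signs and random positions}\label{sec:main}

\paragraph{Scope.} The results of this section hold for every $p$ and every correlation matrix, in
dense and sparse regimes alike. They bound the average \eqref{eq:I}. We have not optimized the
constants, which are too large to be of numerical use at conventional levels.

\begin{assumption}
The vector $\theta$ is independent of $\eps$, and $0<\delta\le\frac12$.
(A1) Given $|\theta|=(|\theta_1|,\dots,|\theta_p|)$, the signs of the nonzero $\theta_j$ are independent,
and each is positive with probability in $[\delta,1-\delta]$.
(A2) The law of $|\theta|$ is invariant under permutations of the coordinates.
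\end{assumption}

Under (A1) alone the sizes may be fixed in advance, and both the sizes and the sign probabilities may
depend on $\Sigma$. Let $\Yb(s;\eps)=Y(s;|\theta|+|\eps|)$. This majorant of $Y(s;\theta+\eps)$ is even in
$\eps$ and does not involve the signs.

\begin{lemma}\label{lem:signs}
Assume (A1) and let $\kappa=16/\delta$. If $|\theta|$ and $\eps$ are such that $\Yb(n;\eps)>\kappa\lambda$,
then the probability over the signs that $Y(n;\theta+\eps)\le e^2\lambda$ is at most
$\exp(-\lambda pe^{-n})$.
\end{lemma}

\begin{theorem}[Random signs]\label{thm:signs}
Under (A1), for all $p$, $\Sigma$ and $\alpha\le\frac13$,
\[
\Inf(\alpha)\le C\{\log\log(1/\alpha)+\log(1/\delta)\}.
\]
\end{theorem}

\begin{theorem}[Exchangeable designs]\label{thm:exch}
Under (A1) and (A2), for all $p$, $\Sigma$ and $\alpha\le\frac13$,
\[
\Inf(\alpha)\le C\log(1/\delta).
\]
\end{theorem}

The iterated logarithm in Theorem~\ref{thm:signs} is $\log(1/\eta)$. It is paid in full only if BH can
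stay on the verge of stopping while the cutoff grows by a constant factor. Random positions rule this
out: they confine the uncertain cutoffs to a window of relative width $O(\log\Lambda/\Lambda)$.

\begin{corollary}\label{cor:levels}
Assume the hypotheses of either theorem, and let $B(\alpha)$ be its bound. Let $R(a)$ be the number of
rejections at level $a$, and let $K\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item BH at the level $\alpha e^{-U}$, with $U$ uniform on $[0,1]$ and independent of $(\theta,\eps)$, has FDR
at most $\alpha B(\alpha)$.
\item $\FDR(\alpha e^{-v})\le KB(\alpha)\,\alpha e^{-v}$ for all $v\in[0,1]$ outside a set of measure at most
$1/K$, which may depend on the design.
\item At every fixed level $\alpha\le0.1$,
$\ \E\big[\FDP(\alpha)\,\one\{R(e\alpha)\le KR(\alpha)\}\big]\le eK\alpha B(e\alpha)$.
\end{enumerate}
\end{corollary}

The event in (c) is observable. Any larger inflation at a fixed level must come from data sets on
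which the number of discoveries is very sensitive to the level.

\section{Anatomy of the worst case}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all sufficiently small $\alpha$ there are $p$, $\Sigma$ and a fixed vector $|\theta|$ such that, with
independent fair signs,
\[
\FDR(a)\ge c_0\,a\log\log(1/\alpha)\qquad\text{for every }a\in[\alpha/e,\alpha].
\]
Hence for fixed $\delta$ the supremum of $\Inf(\alpha)$ under (A1) has exact order $\log\log(1/\alpha)$.
\end{theorem}

The nulls in this design load weakly on a factor $F$. There are about $J\asymp\sqrt\Lambda$ cutoffs $c_k$,
and the null tail is most inflated at $c_k$ when $F$ is near $k$. To exploit this, the cutoff must
\emph{increase} with $F$. Lei achieves that with signals that $F$ pulls towards zero. With fair signs,
however, $F$ pushes as many signals outwards as it pulls inwards.

We instead place a block of signals near each $c_k$ and let a common source of noise bring all the
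blocks close to rejection together. A side block, of relative size of order $K/J$, then breaks the tie in
favour of the cutoff that matches $F$. The members of the side blocks that are pushed outwards are
magnified by $e^{O(K)}$, so they do no harm when $K$ is a small multiple of $\log J$. A tie occurs with
probability of order $K/J$, and the $J$ cutoffs together contribute an inflation of order $K$.

Exchangeable designs can also exceed the nominal level.

\begin{proposition}\label{prop:equi}
Each of the following holds for some $p$, some equicorrelated $\Sigma\succ0$ and some i.i.d.\ effects with
values in $\{0,\pm\theta_0\}$, simultaneously for all $a\in[\alpha/e,\alpha]$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\alpha$ is small, $\FDR(a)\ge(1+c_0)\,a$, with symmetric effects.
\item If $\delta$ is small and $\alpha\le\alpha_0(\delta)$, $\FDR(a)\ge c_0\{\log(1/\delta)\}^{1/4}a$, with
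effects that satisfy (A1).
\end{enumerate}
\end{proposition}

Part (a) is a one-factor design with symmetric effects that are independent of the loadings. It
answers the second open question of \citet{sun2026}, taken literally, in the negative.

\section{Discussion}

At typical levels, alignment between the effects and the correlation is the only source of unbounded
inflation. Independent noise in the signs reduces the worst case to an iterated logarithm, and random
positions reduce it further to a constant. Neither conclusion needs weak correlation, a factor model
or an independent component in the noise. The signs need not be balanced either, since the bounds grow
only with the logarithm of the odds of predicting a sign.

Three questions remain open.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Do Theorems~\ref{thm:signs} and~\ref{thm:exch} hold at every fixed level? The average over levels
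prevents $Y$ from being tuned to sit exactly at $1/\alpha$, and we have not excluded such tuning.
\item What is the best constant in Theorem~\ref{thm:exch} for symmetric effects, and what is the right
power of $\log(1/\delta)$? The power lies between $\frac14$ and $1$.
\item What happens when whole modules of effects share one random sign?
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Lemma~\ref{lem:max}.}
Call the $n$-th sum $T_n$. It is an even convex function of $\eps$ with mean $\sum_jw_j$. By
\eqref{eq:bias} and (G2), $\E[T_n\one_E]$ is nonincreasing in $n$ for every closed symmetric convex set
$E$. Let $\sigma$ be the first $n$ with $T_n>y$. Each $\{\sigma>n\}$ is such a set, so for every $n'$,
\[
y\,\P(\sigma\le n')\le\E T_{\sigma\wedge n'}=\E T_0+\sum_{n<n'}\E\big[(T_{n+1}-T_n)\one\{\sigma>n\}\big]\le\sum_jw_j .
\]
For $E=\{\sup_nT_n\le y\}$, (G2) gives $\P(\eps^0\in E)\ge\P(\eps\in E)$. \qed

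\paragraph{Proposition~\ref{prop:up}.}
\emph{Step 1 (the majorant).} Put $g_{-1}=\zeta_{-1}=0$ and
\[
g_n=\max\{0,\ \log M_n,\ g_{n-1}-1\},\qquad \zeta_n=\operatorname{median}\{g_n,\ \zeta_{n-1},\ g_n+1\},\qquad A_n=e^{\zeta_n}.
\]
The second recursion is the play operator of hysteresis theory. The bounds on $A_n$ follow from
$g_n\le\zeta_n\le g_n+1$.

If $\zeta_n>\zeta_{n-1}$, then $\zeta_n=g_n>g_{n-1}$. So $M_n=A_n$ and
$M_n(\zeta_n-\zeta_{n-1})\ge A_n-A_{n-1}$. If $\zeta_n<\zeta_{n-1}$, then $M_n\le A_n/e$ and
$M_n(\zeta_{n-1}-\zeta_n)\le(A_{n-1}-A_n)/e$. Let $U_n=\sum_{k\le n}(A_k-A_{k-1})_+$. Since $A_n\ge A_{-1}$,
the total decrease of $A$ up to time $n$ is at most $U_n$. Therefore
\begin{equation}\label{eq:play}
\sum_{k=0}^nM_k(\zeta_k-\zeta_{k-1})\ge U_n/2\ge0 .
\end{equation}

Let $\chi_n=\clip(\Lambda+1-\max_{k\le n}g_k)$ and $\Psi_n=\chi_n(\Lambda+2-\zeta_n)_+$, so that
$\Psi_{-1}=\Lambda+2$. The sequence $\chi_n$ is nonincreasing, and $\chi_n>0$ implies $\zeta_k\le\Lambda+2$ for
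$k\le n$. Hence $\Psi_{n-1}-\Psi_n\ge\chi_n(\zeta_n-\zeta_{n-1})$. Summation by parts and \eqref{eq:play} give,
for every $n'$,
\[
\one\{M^*\le\lambda\}\,U_{n'}\le2\sum_{n=0}^{n'}M_n(\Psi_{n-1}-\Psi_n).
\]
Each $\Psi_n$ is even in $\eps$. Fix $i$ and $o>0$, let $x_n=c(n+o)$, and write $f(x)$ for the value of a
function $f$ at $\eps^x$. By \eqref{eq:bias} and telescoping, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{n=0}^{n'-1}\E\,\Delta_n\le C\Lambda^2,\qquad \Delta_n=\Psi_n(x_{n+1})-\Psi_n(x_n).
\end{equation}

\emph{Step 2 (one increment).} Let $x_n=(1-t)x_{n+1}+tx'$ with $x'\le0$. Suppose that the integer $b\ge1$
satisfies $M^*_{n+b}(x')\le e^b$. We claim that
\begin{equation}\label{eq:inc}
\Delta_n\le C\Lambda\,tb\ \one\{M_n^*(x_{n+1})\le e\lambda\}.
\end{equation}
We have $0\le\Psi_n\le\Lambda+2$, and $\Psi_n=0$ when $M_n^*>e\lambda$. So we may assume $tb\le\frac12$. Let
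$v,v^+,v'$ be the values of $u(\eps_j^x)-k$ at $x=x_n,x_{n+1},x'$. Convexity gives $v\le(1-t)v^++tv'$, whence
\[
v_+\le\big((1-t)v^++tb\big)_++t(v'-b)_+\le(v^+)_++tb\,\one\{v^+\ge-1\}+t(v'-b)_+ .
\]
Sum over $j\in\Hnull$ and multiply by $e^k/p$, for $k\le n$. The middle term contributes at most
$tb\,e^2M_{k-2}(x_{n+1})$ if $k\ge2$, and at most $tb\,e$ otherwise. The last term contributes
$te^{-b}M_{k+b}(x')\le t$. Thus $M_k(x_n)\le(1+Ctb)e^{g_k(x_{n+1})}$. By induction on $k$, the values of $g_k$ and
$\zeta_k$ at $x_n$ exceed their values at $x_{n+1}$ by at most $Ctb$, for all $k\le n$. This proves
\eqref{eq:inc}.

\emph{Step 3 (the choice of $x'$).} Let $q_n(x,y)=\P(M_n^*(x)\le y)$. Then (G2) applies to $q_n(\cdot,y)$, and
$q_n(0,y)\ge1-1/y$ by Lemma~\ref{lem:max}. Let $m$ be the largest $n\le n'$ with $q_n(x_n,e\lambda)\ge\frac12$, or
$m=-1$ if there is none.

Suppose $m\ge0$. For $y\ge e\lambda$, Ehrhard's inequality gives
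\[
\Phi^{-1}\big(q_m(-x_m/2,y)\big)\ge\tfrac12\Phi^{-1}(1-1/y),\qquad\text{so}\qquad 1-q_m(-x_m/2,y)\le Cy^{-1/5}.
\]
Hence $b=\max\{1,\lceil\log M_m^*(-x_m/2)\rceil\}$ has mean at most $C\Lambda$. For $n\le m-b$ apply
\eqref{eq:inc} with $x'=-x_m/2$; the corresponding values of $t$ sum to at most $2$. For the remaining
$n\le m+1$, of which there are at most $b+1$, use $\Delta_n\le\Lambda+2$. So the indices $n\le m+1$ contribute at
most $C\Lambda^2$ to \eqref{eq:goal}. This also holds when $m=-1$.

For $n\ge m+2$ take $x'=0$ and $b=\max\{1,\lceil\log M^*(0)\rceil\}$. Then $\E b^2\le C$ and
$t\le(x_{n+1}-x_n)/x_{m+1}$. The log-concave function $q_{m+1}(\cdot,e\lambda)$ is at least $0.9$ at $0$ and below
$\frac12$ at $x_{m+1}$. Therefore
\[
q_n(x_{n+1},e\lambda)\le q_{m+1}(x_{n+1},e\lambda)\le(5/9)^{x_{n+1}/x_{m+1}}.
\]
By \eqref{eq:inc} and the Cauchy--Schwarz inequality, these indices contribute at most
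$C\Lambda\int_0^\infty(5/9)^{v/2}dv$. This proves \eqref{eq:goal}. \qed

\paragraph{Lemma~\ref{lem:convex}.}
(a) Fix $r\le n$. Let $v,v^+,v'$ be the values of $u(z_j)-r$ at $z=(1-t)z^++tz'$, $z^+$ and $z'$. If $v>-\eta$,
convexity gives $(1-t)(v-v^+)\le t(v'+\eta)$, so $v\le v^++4tb+2t(v'-b)_+$. If $v\le-\eta$, then $\psi(v)=0$. In
both cases
\[
\psi(v)\le\psi(v^++4tb)+\min\{1,\ 2t(v'-b)_+/\eta\}.
\]
Sum over $j$ and multiply by $e^r/p$. The first term gives at most $e^{4tb}\Yt(n;z^+)$. The second gives at most
\[
e^rN(m;z')+\frac{2t}{\eta}\,e^r\int_{r+b}^\infty N(s;z')\one\{s\le m\}\,ds\le y\lambda\big(e^{n-m}+2te^{-b}/\eta\big).
\]
Since $\lambda\le e^\ell$, the total is at most $e^{\ell+\gamma}$.

(b) Let $P^\circ=\min\{P_n(x^+,\ell),q\}$. By (a) and (G1), applied to the law of $\eps^0$,
\[
P_n(x,\ell+\gamma)\ge(P^\circ)^{1-t}(q')^t\ge P^\circ(q'/q)^t\ge P^\circ-tq\log(q/q').
\]
Integrate over $\ell\in[\Lambda,\Lambda+1]$. The integral of the left side is at most
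$H_n(x)+\gamma P_n(x,\Lambda+2)$. \qed

\paragraph{Lemma~\ref{lem:signs}.}
There is $r\le n$, not depending on the signs, such that $k>\kappa\lambda pe^{-r}$ indices satisfy
$u(|\theta_j|+|\eps_j|)\ge r$. Each of them has $u(\theta_j+\eps_j)\ge r$ with probability at least $\delta$,
independently. If $Y(n;\theta+\eps)\le e^2\lambda$, at most $e^2\lambda pe^{-r}\le\delta k/2$ of them do. By
Chernoff's bound this has probability at most $e^{-\delta k/8}\le\exp(-\lambda pe^{-n})$. \qed

\paragraph{Theorem~\ref{thm:signs}.}
Since $\Inf(\alpha)\le e/\alpha$, we may assume that $\Lambda$ exceeds any given absolute constant.

\emph{Step 1 (reduction to increments of $H_n$).} Condition on $\theta$ and let
$\bar n=\lceil\log(\lambda p)\rceil+1$. For $\ell\in[\Lambda,\Lambda+1]$, either $S_\ell=\infty$ or
$\Lambda\le S_\ell\le\bar n$. The set of such $\ell$ with $S_\ell\le n$ has measure
$h_n=\clip(\log Y(n;z)-\Lambda)$. Define $\tilde h_n$ in the same way from $\Yt$. Then
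$0\le\tilde h_n-h_n\le\eta$, and both vanish for $n\le\Lambda$. Summation by parts gives
\[
e^{-2}\int_\Lambda^{\Lambda+1}L(S_\ell)\,d\ell\le\sum_{n=2}^{\bar n}A_{n-2}(h_n-h_{n-1})
\le\sum_{n=2}^{\bar n}A_{n-2}(\tilde h_n-\tilde h_{n-1})+\eta\sum_{n\ge0}(A_n-A_{n-1})_+ .
\]
The event $\{M^*>\lambda\}$ has probability at most $1/\lambda$, and $L(S_\ell)\le e\lambda$ always. So
Proposition~\ref{prop:up} yields
\[
\Inf(\alpha)\le C+C\sum_{k\ge0}e^{-k}\sum_{n=k+2}^{\bar n}\E\big[M_{n-k-2}(\tilde h_n-\tilde h_{n-1})\big].
\]

We now apply \eqref{eq:bias}. Its minus sign amounts to replacing $\theta$ by $-\theta$, which preserves (A1)
and (A2), so it suffices to treat the plus sign. Independently of each other and of $(\theta,\eps)$, draw $i$
uniformly from $\{1,\dots,p\}$, $k\ge0$ with probability proportional to $e^{-k}$, and $o$ with density
$oe^{-o}$. Put $d=o-k-2$ and $x_n=c(n+d)$. All terms are nonnegative, so we may include non-null $i$ and all
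$n\ge1$:
\begin{equation}\label{eq:reduce}
\Inf(\alpha)\le C+C\,\E\sum_{n=1}^{\bar n}\{H_{n-1}(x_n)-H_n(x_n)\}\le C+C\,\E\sum_{\Lambda<n<\bar n}D_n ,
\end{equation}
where $D_n=\{H_n(x_{n+1})-H_n(x_n)\}_+$. From now on $\Lambda<n<\bar n$.

\emph{Step 2 (the mirror image).} Fix $|\theta|$, $i$ and $d$. Let
$\bar q_n(x)=\P(\Yb(n;\eps^x)\le\kappa\lambda)$, which is even in $x$ and does not depend on the signs. Let
$Q_n=\max\{\bar q_n(x_n),\bar q_n(x_{n+1})\}$. By Lemma~\ref{lem:signs},
\[
P_n(x,\Lambda+2)\le Q_n+f_n\qquad\text{for }x\in\{x_n,x_{n+1}\},
\]
where $f_n\ge0$ has mean at most $2\exp(-\lambda pe^{-n})$ over the signs. Thus $\sum_n\E f_n\le C$. If $Q_n=0$,
then $D_n\le f_n$.

Divide the other indices into the groups $G_k=\{n:2^{-k-1}<Q_n\le2^{-k}\}$, $k\ge0$. For a nonempty group let
$m=m_k$ be its largest element. By evenness there is $x'\in\{-x_m,-x_{m+1}\}$ with $\bar q_m(x')=Q_m$. For
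$n\in G_k$ write $x_n=(1-t_n)x_{n+1}+t_nx'$. With the convention $0/0=0$,
\begin{equation}\label{eq:t}
t_n\le\frac{x_{n+1}-x_n}{x_{n+1}+x_m},\qquad\sum_{n\in G_k}t_n\le2 .
\end{equation}
Take $y=\kappa$, $b=\log(\kappa/\eta)$, $q=2^{-k}$ and $q'=Q_m$ in Lemma~\ref{lem:convex}, so that
$4bt_n\le\gamma\le6bt_n+\kappa e^{n-m}$. If $\gamma\le1$, then $t_n\le\frac12$ and part (b) applies. If $\gamma>1$,
use $D_n\le2^{-k}+f_n$. In both cases
\begin{equation}\label{eq:Dn}
D_n\le C2^{-k}b\,t_n+C2^{-k}\min\{1,\kappa e^{n-m_k}\}+2f_n .
\end{equation}
Sum over $n$ and $k$ and average over the signs. The first term contributes at most $Cb$, and the other two
at most $C\log\kappa$. Since $b=\log(16\Lambda^2/\delta)$, the theorem follows from \eqref{eq:reduce}. \qed

\paragraph{Theorem~\ref{thm:exch}.}
We keep the notation of the last proof. By Theorem~\ref{thm:signs} we may assume $\delta\ge1/\Lambda$, so that
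$b\le C\log\Lambda$. The sum of \eqref{eq:Dn} has conditional mean at most $C\log\Lambda$ given $(|\theta|,i,d)$.
We may therefore discard any event for $(|\theta|,i,d)$ of probability $O(1/\Lambda)$. First discard
$\{|d|>2\log\Lambda\}$. Concavity of $c$ then gives $x_{n+1}\le2x_n$.

Condition on the unordered list of sizes, so that $|\theta|$ is a uniformly random arrangement of that list.
If all sizes are zero, any rejection forces $M^*\ge\lambda/e^2$, and Lemma~\ref{lem:max} gives
$\Inf(\alpha)\le C$. Assume that some size is positive.

\emph{Step 1 (a narrow window).} For $s,a\ge0$ let
\[
w(s,a)=e^s\,\P\big(a+|\eps_1|\ge c(s)\big)=\exp\int_{(c(s)-a)_+}^{c(s)}u'(x)\,dx,\qquad W(s)=\frac1p\sum_jw(s,|\theta_j|).
\]
Both functions are continuous and nondecreasing in $s$. Also $W(0)=1$, $W(s)\le e^s$ and $W(s)\to\infty$. Choose
$s_1<s_2$ with
\[
W(s_1)=\lambda\Lambda^{-4},\qquad W(s_2)=\lambda\Lambda^{4}.
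\]
Then $s_1\ge\Lambda/2$. Write $c(s_2)=(1+\omega)c(s_1)$. For $0<x\le c(s_1)$, the bounds on $u'$ and $u''$ give
$u'(x+\omega c(s_1))\ge(1+\omega/4)u'(x)$. Hence $w(s_2,a)\ge w(s_1,a)^{1+\omega/4}$. By Jensen's inequality
$W(s_2)\ge W(s_1)^{1+\omega/4}$, so $\omega\le C\log\Lambda/\Lambda$.

Put $n_1=\lfloor s_1\rfloor$ and $n_2=\lceil s_2+2\log\Lambda+1\rceil$. By concavity of $c$,
\begin{equation}\label{eq:window}
x_{n_2}-x_{n_1}\le C\,x_{n_1}\log\Lambda/\Lambda,\qquad\text{and}\qquad x_n\ge c(s_2+1)\ \text{ for }n\ge n_2 .
\end{equation}

\emph{Step 2 (after the window).} We show that, outside an event that can be discarded, $Q_n\le1/\Lambda$
whenever $n_2\le n<\bar n$. We may assume $n_2<\bar n$, so that $2e^{s_2}/p\le\kappa\lambda$. For an arrangement
$a$ of the sizes let
\[
X(a,\eps)=\frac{e^{s_2}}p\#\{j:a_j+|\eps_j|\ge c(s_2)\},\qquad
\phi_i(a)=\inf_{|x|\le c(s_2+1)}\P\big(X(a,\eps^x)\le2\kappa\lambda\big).
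\]
The function $X$ is even in $\eps$. Its value at a convex combination of two points is at most the sum of
its values at those points. So (G1), applied at $\pm x$, gives
$\P(X(a,\eps^x)\le\kappa\lambda)\le\phi_i(a)$ for all $x\ge c(s_2+1)$. In particular $Q_n\le\phi_i(|\theta|)$ for
$n\ge n_2$.

Take $a=|\theta|$, and let $a'$ be $a$ with entry $i$ exchanged with a uniformly chosen entry. Then $a'$ is a
uniform arrangement, independent of $i$, and $a'_i$ is a uniform draw from the list, independent of $(a,i)$.
Also $X(a',\eps)\le X(a,\eps)+\kappa\lambda$. Therefore
\begin{align*}
3\kappa\lambda&\ge\E\big[X(a',\eps)\,\one\{X(a',\eps)\le3\kappa\lambda\}\big]\\
&\ge e^{s_2}\,\P\big(a_i'+|\eps_i|\ge c(s_2),\ |\eps_i|\le c(s_2+1),\ X(a,\eps)\le2\kappa\lambda\big)
\ \ge\ \{W(s_2)-1\}\,\E\phi_i(a).
\end{align*}
Thus $\E\phi_i(|\theta|)\le C\Lambda^{-3}$, and we discard $\{\phi_i(|\theta|)>1/\Lambda\}$.

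\emph{Step 3 (before the window).} Let $\rho_j(n)=u((c(n)-|\theta_j|)_+)$, so that
$e^n=w(n,|\theta_j|)e^{\rho_j(n)}$ for every integer $n\ge0$. With $r_j(n)=(\rho_j(n)-1)_+$ we have
\[
e^{\rho_j(n)}\one\{u(\eps_j)\ge\rho_j(n)\}\le e\big\{1+e^{r_j(n)}(u(\eps_j)-r_j(n))_+\big\}.
\]
Rounding thresholds down to integers gives $\Yb(n_1;\eps)\le e^2\{W(s_1)+T\}$, where $T$ is the supremum in
Lemma~\ref{lem:max} with weights $w_j=w(s_1,|\theta_j|)/p$. That lemma yields
\[
\P\big(\Yb(n_1;\eps^0)\le\lambda\Lambda^{-3}\big)\ge1-2e^2/\Lambda .
\]
For $n\le n_1$ apply Lemma~\ref{lem:convex}(b) with $x'=0$, $t=1-x_n/x_{n+1}$, $m=n_1$, $y=\Lambda^{-3}$, $q=1$, and
with $\eta$ in the role of $b$. It gives
\begin{equation}\label{eq:early}
D_n\le\frac C\Lambda\log\frac{x_{n+1}}{x_n}+e^{n-n_1}.
\end{equation}

\emph{Step 4 (summation).} Only the first term of \eqref{eq:Dn} needs improvement. The groups with
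$2^{-k}<2/\Lambda$ contribute at most $Cb/\Lambda$ to it. There are $O(\log\Lambda)$ other groups, and each has
$m_k<n_2$ by Step 2. Split such a group into three parts.
\begin{itemize}[itemsep=1pt]
\item For $n>n_1$, \eqref{eq:t} and \eqref{eq:window} give $\sum t_n\le C\log\Lambda/\Lambda$.
\item For $n\le n_1$ with $x_n<x_{m_k}/\Lambda$, \eqref{eq:t} gives $\sum t_n\le2/\Lambda$.
\item For the remaining $n$ use \eqref{eq:early} in place of \eqref{eq:Dn}. Within the group,
$\sum\log(x_{n+1}/x_n)\le\log(2\Lambda)$.
\end{itemize}
Altogether $\E\sum_nD_n\le C\log\kappa+C(\log\Lambda)^2/\Lambda$, and \eqref{eq:reduce} completes the proof. \qed

\paragraph{Corollary~\ref{cor:levels}.}
Part (a) follows from \eqref{eq:I}, and (b) from Markov's inequality. For (c), the rejection sets increase
with the level. So on the stated event $\FDP(\alpha)\le K\,\FDP(a)$ for every $a\in[\alpha,e\alpha]$. Average
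over $\log a$ and apply (a) at $e\alpha$. \qed

\paragraph{Theorem~\ref{thm:lower}.}
\emph{Step 1 (the design).} Put
\[
J=\lfloor\sqrt\Lambda/4\rfloor,\qquad K=\tfrac1{20}\log J,\qquad\beta=K/J,\qquad\gamma=\beta/100,\qquad\Delta=\gamma e^{3K}.
\]
As $\alpha\to0$ we have $K\to\infty$ and $\gamma e^{12K}\to0$. Fix a small $\alpha$. We shall take a parameter $T$
large, and then $p$ large. Let
\[
c_k=kT/J\quad(J\le k<2J),\qquad y=T/4,\qquad\nu=\lceil e^{u(y)}\rceil,\qquad\rho=(1-\beta^2/T^2)^{1/2},
\]
and let $F,\xi_1,\dots,\xi_\nu,e_1,e_2,\dots$ be independent standard normal variables. For each $k$ and each
$m\le\nu$ there are two blocks of signals:
\[
\begin{array}{llll}
&\text{proportion}&|\theta_j|&\eps_j\\[2pt]
\text{main block}&\lambda e^{-u(c_k)}&c_k-y&\xi_m\\
\text{side block}&\gamma\lambda e^{-u(c_k)}&c_k-\rho y+\beta(k+\frac12)/T\quad&\rho\xi_m-\beta F/T .
\end{array}
\]
Their total proportion tends to zero as $T\to\infty$. All other hypotheses are null, with
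$\eps_j=(J/T)F+(1-J^2/T^2)^{1/2}e_j$.

BH at level $a=\alpha e^{-v}$, $v\in[0,1]$, uses the smallest cutoff $x$ at which
\[
X(x)=\alpha e^{u(x)}p^{-1}\#\{j:|z_j|\ge x\}
\]
reaches $e^v$. Given $F$ and the $\xi_m$, the curve $X$ converges uniformly on $[0,3T]$ as $p\to\infty$, and in
the limit half of each block has each sign. We work with this limit. The comparisons below hold with a
margin that is uniform in $v$, so they persist for large $p$.

Let $\sigma_m$ be the sign of $\xi_m$, and put
\[
\omega_m=T(|\xi_m|-y),\qquad\omega_{m,l}=\rho\omega_m+\beta(l+\tfrac12-\sigma_mF).
\]
The halves of the blocks $(l,m)$ with sign $\sigma_m$ sit at $|z|=c_l+\omega_m/T$ and $|z|=c_l+\omega_{m,l}/T$. For
a given $l$, these halves contribute $\frac12e^{u(x)-u(c_l)}B_l(w)$ to $X(x)$ at $x=c_l+w/T$, where
\[
B_l(w)=\#\{m:\omega_m\ge w\}+\gamma\,\#\{m:\omega_{m,l}\ge w\}.
\]

\emph{Step 2 (a good event).} Fix $k$ and $F\in(k,k+\frac14)$. Suppose that one index, written $*$, has
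$\sigma_*=1$ and $\omega_*\in[0,2]$, and that the other indices satisfy
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\#\{m\ne*:\omega_m\ge-d\}\le(e^{d/3}-1)/4$ for all $d\ge0$;
\item the $\omega_m$, $m\ne*$, that lie in $[-6K,0]$ are more than $\Delta$ apart.
\end{enumerate}
For large $T$, the expected number of $\omega_m$ above $-d$, and their intensity at $-d$, are at most
$Ce^{0.3d}$. For a large absolute constant $d_0$, the probability that no $\omega_m$ with $m\ne*$ exceeds $-d_0$
is bounded below. Given this, Markov's inequality at the integers shows that (i) holds with probability at
least $\frac12$. Condition (ii) fails with probability at most $C\Delta e^{4K}$, which is small. So (i) and
(ii) hold together with probability at least $c_0$.

Since $\omega_{m,l}\le\rho\omega_m+5K$, (i) implies that for all $l$ and $d\ge0$,
\begin{equation}\label{eq:side}
\#\{m:\omega_{m,l}\ge-d\}\le2e^{2K+0.4d}.
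\end{equation}
Also $B_l(w)=0$ for $w>5K+2$. For $w\le0$ and $x=c_l+w/T\ge0$ we have $e^{u(x)-u(c_l)}\le e^{w/2}$, while
$e^{u(x)-u(c_l)}\to e^{lw/J}$ locally uniformly in $w$ as $T\to\infty$. The halves with sign $-\sigma_m$ count only
when $w\le-T(y-1)$, and there $\nu e^{w/2}\to0$. Finally $T(c_{l+1}-c_l)\to\infty$. It follows that the signals
contribute $\frac12e^{lw/J}B_l(w)+o(1)$ to $X(c_l+w/T)$ for bounded $w$, and arbitrarily little at cutoffs whose
distance from every $c_l$ is a large multiple of $1/T$.

Given $F$, the density of a null statistic is at most $2e^{F^2/2}$ times the standard normal density. So
the nulls contribute at most $2\alpha e^{2J^2}\le\gamma/10$ to $X$ at every cutoff.

\emph{Step 3 (a near tie).} For large $T$ we have $\omega_{*,k}>\omega_*$. Hence
\[
B:=B_k(\omega_*)=1+\gamma+\gamma\,\#\{m\ne*:\omega_{m,k}\ge\omega_*\}\le1.1 .
\]
Consider $Z=\frac12e^{k\omega_*/J}B$ as a function of $\omega_*\in[0,2]$. It starts below $0.6$ and ends above
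$3.6$. Its logarithm has slope at most $2$ and only downward jumps. Therefore
\begin{equation}\label{eq:tie}
e^v(1+\gamma/8)\le Z\le e^v(1+\gamma/4)
\end{equation}
on a set of $\omega_*$ of length at least $\gamma/20$. The $\nu$ choices of $*$ give disjoint events, and the density
of $\omega_*$ on $[0,2]$ is at least $c_0/\nu$. So, given $F$, the good event and \eqref{eq:tie} hold together with
probability at least $c_0\gamma$. BH then stops at or before $c_k+\omega_*/T$.

\emph{Step 4 (no earlier stop).} We claim that for $l<k$ and $d\ge0$,
\begin{equation}\label{eq:earlier}
B_l(\omega_*-d)\le B-\gamma+e^d-1\le(B-\gamma)e^d .
\end{equation}
The second inequality holds because $B-\gamma\ge1$. By (i), the main blocks with $m\ne*$ add at most
$(e^d-1)/2$. Call a side block counted in $B_l(\omega_*-d)$ \emph{extra} if $m=*$ or $\omega_{m,k}<\omega_*$. It remains
to show that the extra blocks add at most $(e^d-1)/2$.
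\begin{itemize}[itemsep=1pt]
\item If $d<\beta/3$, there are none, because $\omega_{*,l}\le\omega_*-\beta/2$ and $\omega_{m,l}\le\omega_{m,k}-\beta$.
\item If $\beta/3\le d\le\Delta/2$, an extra block with $m\ne*$ has $\omega_{m,l}\in[\omega_*-d,\omega_*)$. By (ii) there is
at most one for each value of $\sigma_m$. So the extra blocks add at most $3\gamma\le d/2$.
\item If $d>\Delta/2$, then by \eqref{eq:side} they add at most $2\gamma e^{2K+0.4d}\le4de^{0.4d-K}\le(e^d-1)/2$.
\end{itemize}
This proves \eqref{eq:earlier}. For $l<k$ and $w\le\omega_*$ it gives
\[
\tfrac12e^{lw/J}B_l(w)\le Z(1-\gamma/B)\le e^v(1-\gamma/2).
\]
For $w>\omega_*$ only side blocks count, and the left side is at most $C\gamma e^{12K}<\frac12$. So BH does not
stop near any $c_l$ with $l<k$. Its cutoff is $c_k+w/T$, with $w$ bounded as $T\to\infty$.

\emph{Step 5 (the FDR).} At such a cutoff, the conditional null tail divided by the nominal tail tends to
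$e^{-k^2/2}\cosh(kF)$. For large $T$ the FDP is therefore at least $\frac13a\,e^{kF-k^2/2}$. With $\phi$ the
standard normal density,
\[
\frac{\FDR(a)}a\ge c_0\gamma\sum_{k=J}^{2J-1}\int_k^{k+1/4}\phi(f-k)\,df\ge c_0\gamma J\ge c_0\log\Lambda. \qquad\square
\]

\paragraph{Proposition~\ref{prop:equi}.}
Fix a large $K$ and a real $m$. Let $c=c(\Lambda)$, $r=(1-K^2/c^2)^{1/2}$ and $\eps_j=rF+Ke_j/c$, where $F$ and the
$e_j$ are independent standard normal variables. Let $\theta_0=2c+m/c$, and let $\theta_j$ equal $0$, $-\theta_0$ and
$\theta_0$ with probabilities $\pi_0$, $\pi_1(1-\delta)$ and $\pi_1\delta$. Write $rF=c+f/c$.

Let $p\to\infty$ and then $\alpha\to0$. Locally uniformly in $(w,f)$, the fraction of statistics with
$|z_j|\ge c+w/c$ tends to
\[
G(w,f)=\pi_0\Phib\Big(\frac{w-f}K\Big)+\pi_1(1-\delta)\Phib\Big(\frac{w+f-m}K\Big)+\pi_1\delta .
\]
Moreover $2\Phib(c+w/c)\sim\alpha e^{-w}$, and the density of $f$ is asymptotic to $\frac12\alpha e^{-f-K^2/2}$. In the
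limit, BH at level $a=\alpha e^{-v}$ stops at the first $w=w(f)\ge0$ with $e^wG(w,f)\ge e^v$. A bounded range of
$f$ thus contributes
\[
\frac{\pi_0}2\int g\big(w(f)-f\big)\,df,\qquad g(x)=e^{x-K^2/2}\,\Phib(x/K),
\]
to $\FDR(a)/a$. Here $g$ is the density of $K^2+KZ-E$, with $Z$ standard normal and $E$ an independent standard
exponential. In particular $g(x)\ge c_0/K$ for $|x-K^2|\le3K$.

(a) Take $\delta=\frac12$, $\pi_1=e^{-K}$, $m=-K^2$ and $|f+K^2|\le K^{3/2}$. For $0\le w\le K+3$, the null term of $G$
and its first derivatives are $O(e^{-K^2/3})$, and $w+\log G$ has slope $1-O(1/K)$ in $w$. So there is a unique
crossing $w(f)\in[K-1,K+2]$, and it is transversal. Implicit differentiation gives $-e^{-K}\le w'(f)\le\frac12$
throughout, and $w'(f)\ge c_0/K$ for $|f+K^2|\le K$. Substituting $x=w(f)-f$ in the first integral on the right,
\[
\int g(w-f)\,df=\int g(w-f)(1-w')\,df+\int g(w-f)\,w'\,df\ge1-O(e^{-K/3})+c_0/K .
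\]
Negative values of $F$ contribute the same amount by symmetry. Since $\pi_0=1-e^{-K}$, a large absolute
constant $K$ proves (a).

(b) Take $K^2=\log(1/\delta)$, $\pi_0=\frac12$ and $m=-5K^2/4$. Write $f=-7K^2/8+\varphi$ with
$0\le\varphi\le K^{3/2}/4$, and $w=K^2/8+\omega$. For $w\ge0$ and $\omega\le\varphi+K$, the first and last terms of $e^wG$
are at most $e^{-K^2/5}$. Up to a factor between $c_0/K$ and $1$, the middle term is
\[
\exp\Big\{\frac{\omega-\varphi}2-\frac{(\omega+\varphi)^2}{2K^2}\Big\}.
\]
This is at most $e^{-K/2}$ for $\omega\le\varphi-K$ and at least $e^{K/4}$ at $\omega=\varphi+K$. So BH stops with
$|w-f-K^2|=|\omega-\varphi|\le K$. Integrating over $\varphi$ gives $\FDR(a)/a\ge c_0K^{1/2}$. \qed

\end{document}
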